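# Which Opinion Pools Are Markets? Two Axiomatic Characterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium prices of a complete securities market pool the traders' beliefs. Pennock and Wellman obtained the linear and logarithmic opinion pools in this way, and asked which pools can be obtained in general. We give two characterizations. Both concern pools that are defined for positive probabilities on all finite state spaces, keep the consensus odds within the range of the members' odds, and are invariant under splitting states.

First, take three or more experts with weights summing to one, and a smooth pool that responds nondegenerately to each opinion. Suppose that pooling commutes with conditioning once the weights are revised. The revision rule must be smooth, meet three consistency requirements, and use only the expert's own weight and opinion, the consensus, and the evidence. We prove that either the weights never change and the pool is logarithmic, or the weights (up to a reflection) are the wealths of expected utility maximizers and the pool is their unique equilibrium price.

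Second, for groups of variable size, we dispense with weights and differentiability. A pool gives the equilibrium prices of risk averse expected utility maximizers with everywhere defined demand if and only if it is also consistent across subgroups, meets a continuity and solvability condition, and commutes with conditioning on uncontested events. The pool determines the utilities up to units. None of the axioms mentions money, trade, or preference.

## 1 Introduction

There are two established ways to justify a rule for combining probabilities. One lists properties that a consensus ought to have, and finds the rules that have them. The other lets the members of the group bet with one another, and reads the consensus from the prices. Pennock and Wellman [1998] showed that the two ways meet in two cases: traders with logarithmic utility produce the linear opinion pool (LinOP), and traders with exponential utility produce the logarithmic opinion pool (LogOP). The first problem they left open was to determine which aggregation rules a market can support. Later work has added examples, but to our knowledge no characterization. The market pools are indexed by arbitrary utility functions, and few have a closed form.

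An old observation suggests where to look. Imagine a panel that averages its members' beliefs $q_i$ with weights $w_i$, obtaining a consensus $p$. An event $E$ is announced, and everyone conditions on it. The average of the new beliefs is generally not $p$ conditioned on $E$. The panel can repair this by changing each weight to $w_iq_i(E)/p(E)$ [Raiffa, 1968]. Each expert can compute his new weight without seeing the other opinions, and yet the new weights sum to one. They are also the wealths that the experts would have after betting with logarithmic utility [Beygelzimer *et al.*, 2012].

We show that this is an instance of a general fact. For three or more experts, and under the smoothness and consistency conditions of Section 4, *every* pool that can be repaired in such a way is a market. Unless the weights stay constant, the revision rule is forced to obey a budget constraint at the consensus probabilities, and to maximize expected utility for some strictly concave utility function. This gives one answer to French's [1985] objection that expert weights have no operational meaning.

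Our second result needs no weights. We give five axioms, stated only in terms of opinions and their consensus, that hold exactly for the market pools of groups of variable size. Four of them already imply that each member acts through a vector of state-contingent payments, and that consensus means that these vectors sum to zero. The fifth is a weak form of Bayes's rule, and it makes the payments those of an expected utility maximizer.

Section 2 introduces the properties of pools used throughout, and Section 3 describes the market. Section 4 treats weighted pools, and Section 5 treats groups of variable size. Section 6 gives examples. We discuss earlier work in Section 7 and conclude in Section 8.

## 2 Opinion Pools

A *state space* $\Omega$ is a nonempty finite set, with $n$ elements. An *opinion* is a member of $\Delta=\Delta(\Omega)$, the set of strictly positive probability vectors. For a nonempty event $E\subseteq\Omega$, we write $q^E\in\Delta(E)$ for $q$ conditioned on $E$, and $x|_E$ for the restriction of a vector $x$. Functions and products of vectors are taken coordinatewise. The LinOP and the LogOP are
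$$p=\sum_i w_iq_i \qquad\text{and}\qquad p\propto\prod_i q_i^{\,w_i}.$$

These two pools share two properties that we require of every pool. The first is *compromise*. A consensus $p$ of $q_1,\dots,q_N$ must satisfy, for all states $\omega,\omega'$,
$$\min_i\frac{q_i(\omega)}{q_i(\omega')}\le\frac{p(\omega)}{p(\omega')}\le\max_i\frac{q_i(\omega)}{q_i(\omega')}.\tag{1}$$
In particular, a unanimous opinion is the consensus.

The second is *invariance under refinement*. A refinement $K$ consists of a surjection $\pi:\Omega'\to\Omega$ and positive numbers $k(\omega')$ that sum to one on each set $\pi^{-1}(\omega)$. It acts by $(Kq)(\omega')=k(\omega')q(\pi\omega')$. Thus each state is split by a random device whose odds everyone accepts. Invariance says that refining all the opinions refines the consensus. Relabeling the states is a special case. Another is *replication*, which splits each state into the same number of equal parts. Every opinion with rational probabilities has a uniform refinement.

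Let $H_p=\{y\in\mathbb R^\Omega:p\cdot y=0\}$, and write $H$ or $H(\Omega)$ when $p$ is uniform. Call a map *equivariant* if it commutes with permutations of the states. We use two standard facts, for $n\ge2$.

* **(S1)** No nonzero proper subspace of $H$ is invariant under all permutations.
* **(S2)** Every equivariant linear map $H\to\mathbb R^\Omega$ is multiplication by a scalar.

Both hold because the vectors $e_\omega-e_{\omega'}$ span $H$, and each spans the $(-1)$-eigenspace of the corresponding transposition. We also use Brouwer's *invariance of domain*: a continuous injection between manifolds of equal dimension is an open map.

## 3 Securities Markets as Opinion Pools

### 3.1 Market Setup and Notation

A *utility* is a function $u$ on an open interval $J$ whose derivative is continuous, positive, and strictly decreasing. Put $\psi=-\ln u'$. An agent with wealth $w\in J$ and opinion $q$ faces prices $p\in\Delta$. He chooses final wealth $x\in J^\Omega$ to maximize $q\cdot u(x)$, subject to $p\cdot x=w$. This is Pennock and Wellman's market in disjoint securities, written in terms of payoffs. By concavity, a vector $x$ in the budget set is optimal if and only if
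$$\ln\frac{q(\omega)}{p(\omega)}-\psi(x(\omega))\quad\text{does not depend on }\omega.\tag{2}$$
The optimum, or *demand*, is unique if it exists. Prices $p$ are an *equilibrium* if all demands exist and $\sum_ix_i(\omega)=\sum_iw_i$ in every state.

When wealth is normalized to zero, we write $y(q,p)$ for demand and call it the agent's *bet*. A utility with $0\in J$ is *admissible* if this bet exists for all $\Omega$, $q$, and $p$. Any utility whose derivative takes every positive value is admissible. Examples are $-e^{-cy}$ and $\ln(y+b)$.

### 3.2 General Properties of the Market

**Lemma 1 (Demand)** *A utility is admissible if its bet exists whenever $p$ is uniform. For an admissible utility, $y(q,p)$ is continuous, and $q\mapsto y(q,p)$ is a bijection onto $H_p\cap J^\Omega$, with inverse $q\propto pe^{\psi(y)}$.*

**Proof.** Let $f=\psi^{-1}$ and fix $\ell\in\mathbb R^\Omega$. The numbers $m$ for which $f(\ell-m)$ is defined form an open interval that does not depend on $p$. On it, $p\cdot f(\ell-m)$ is continuous and strictly decreasing. By (2), the opinion $q\propto pe^\ell$ has a bet exactly when this function has a root.

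If there is always a root for uniform $p$, then repeating coordinates gives one for rational $p$. Any $p$ is a convex combination of finitely many rational points of $\Delta$. Its function is nonnegative at the smallest of their roots and nonpositive at the largest, so it has a root too. Strict monotonicity makes the root continuous in $(\ell,p)$. The last assertion restates (2). □

**Proposition 2 (Equilibria)** *Every finite group of agents with admissible utilities and zero wealth has an equilibrium, and every equilibrium satisfies (1).*

**Proof.** If $p(\omega)/p(\omega')$ exceeds every agent's odds, then (2) gives $y_i(\omega)<y_i(\omega')$ for all $i$. The market does not clear, which proves (1).

Choose $C$ larger than all the agents' log odds, and let
$$P=\{\theta\in H:\theta(\omega)-\theta(\omega')\le C\text{ for all }\omega,\omega'\}.$$
Let $Z(\theta)$ be the orthogonal projection onto $H$ of the total bet at $p\propto e^\theta$. The map that sends $\theta$ to the point of $P$ nearest $\theta+Z(\theta)$ has a fixed point. There $Z$ is a nonnegative combination of the vectors $e_\omega-e_{\omega'}$ of the binding constraints. Each has negative inner product with $Z$, so $Z\cdot Z\le0$. The total bet is therefore constant. It costs nothing, so it is zero. □

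## 4 Weighted Pools and Bayes's Rule

Fix $N\ge3$ experts. Their weights range over a nonempty set
$$W=\Big\{w\in J_1\times\dots\times J_N:\sum_iw_i=1\Big\}.$$
The $J_i$ are open intervals, which we take to be the coordinate projections of $W$. The usual choice is $J_i=(0,1)$.

A *smooth weighted pool* gives, for each $\Omega$, a $C^1$ map $F:W\times\Delta^N\to\Delta$. It must satisfy compromise and $F(w;Kq)=KF(w;q)$, and each partial derivative $\partial F/\partial q_i$ must be invertible everywhere. The last condition says that no change of opinion is ignored to first order. We assume nothing else about how the weights enter.

A *configuration* is a tuple $(w,q,p)$ with $p=F(w;q)$. The triples $(w_i,q_i,p)$ that occur in configurations form an open set, since $(w,q)\mapsto(w_i,q_i,p)$ is a submersion. A *reweighting rule* assigns to each such triple, and each nonempty event $E$, a new weight
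$$w_i^E=\tau_i(w_i,q_i,p,E).$$
The functions $\tau_i$ must be $C^1$ in the triple and have the following properties.

* **(R1) Bayes's rule.** In every configuration, $w^E\in W$ and $F(w^E;q^E)=p^E$.
* **(R2) Timing.** For $E'\subseteq E$, learning $E$ and then $E'$ gives the same weights as learning $E'$ at once.
* **(R3) Invariance.** $\tau_i(w_i,Kq_i,Kp,\pi^{-1}E)=\tau_i(w_i,q_i,p,E)$.
* **(R4) Agreement.** An expert whose opinion equals the consensus keeps his weight.

Nothing so far says whether large weights or small weights are the better ones. *Reflecting* the weights means recording each $w_i$ as $2/N-w_i$. This preserves all the assumptions.

**Theorem 3 (Weights are wealth)** *Let $N\ge3$, and let $F$ be a smooth weighted pool with a reweighting rule. Then one of the following holds.*

*(a) The weights never change, and $F(w;\cdot)$ is the LogOP with positive exponents $\alpha_i(w)$ that sum to one.*

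*(b) Possibly after reflecting the weights, there are $C^2$ utilities $u_i$ on $J_i$, with $u_i''<0$, such that $F(w;q)$ is always the unique equilibrium of the market in which expert $i$ has utility $u_i$, wealth $w_i$, and opinion $q_i$. If $x_i$ is his demand there, then $w_i^E=p^E\cdot x_i|_E$.*

*Conversely, a smooth weighted pool of either form has a reweighting rule, namely the one stated.*

In case (b), the new weight is the market value of the expert's holdings after $E$ is announced. In case (a), the pool is the equilibrium of exponential traders with risk tolerances $\alpha_i(w)$ [Pennock and Wellman, 1998, Proposition 7]. So in both cases $F(w;\cdot)$ is a market price.

The rest of this section proves the theorem. State spaces with one element are trivial, so we take $n\ge2$.

### 4.1 Individual Demand

Define the *final weights* of a configuration by $x(\omega)=w^{\{\omega\}}\in W$, and put $y_i(\omega)=x_i(\omega)-w_i$. The vector $y_i$ is a $C^1$ function of $(w_i,q_i,p)$, and
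$$\sum_iy_i=0.\tag{3}$$
Unless the weights never change, $x_i$ will turn out to be a demand.

**Lemma 4 (Final weights)** *Conditioning on $E$ replaces $x$ by $x|_E$, and refining replaces it by $x\circ\pi$. There are continuous functions $T_i$ on $J_i$ such that, for all $\Omega$, $p$, and $v\in H_p$,*
$$\frac{d}{d\epsilon}\,y_i\big(w_i,\,p(1+\epsilon v),\,p\big)\Big|_{\epsilon=0}=T_i(w_i)\,v.\tag{4}$$

**Proof.** The claim about conditioning is (R2). In a refined configuration, learning $\pi^{-1}(\omega)$ gives the weights $x(\omega)$, by (R3). All opinions then agree, so by (R4) learning more changes nothing. This proves the claim about refining.

For uniform $p$, the left side of (4) is an equivariant linear function of $v$, so it is a scalar multiple of $v$ by (S2). Replication shows that the scalar is the same for $n$ and $nm$ states, and hence for all $n$. Refinement extends (4) to rational $p$, and continuity extends it to all $p$. □

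Let $\Phi_p=\{(w,q):F(w;q)=p\}$. This is a closed $C^1$ submanifold of $W\times\Delta^N$, of dimension $(N-1)n$. The pairs $(w_i,q_i)$ with $i<N$ are local coordinates on it. Let $C_p$ be the component of $\Phi_p$ that contains the connected set of unanimous configurations $W\times\{p\}^N$.

On two states, write $\varphi(w;\lambda)$ for the consensus log odds when the experts' log odds are $\lambda\in\mathbb R^N$. The derivatives $\partial_i\varphi=\partial\varphi/\partial\lambda_i$ never vanish. Compromise makes them positive at $\lambda=0$, and hence everywhere. By compromise again, $s\mapsto\varphi(w;\lambda+s\mathbf 1)$ is an increasing bijection of $\mathbb R$. Thus $\Phi_p$ projects homeomorphically onto $W\times(\mathbb R^N/\mathbb R\mathbf 1)$. It follows that
$$\text{on two states, }\Phi_p=C_p,\text{ and each slice of }\Phi_p\text{ with }w_i\text{ fixed is connected.}\tag{5}$$

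The next lemma is where the third expert is needed.

**Lemma 5 (Budget constraint)** *Possibly after reflecting the weights, one of the following holds for all $\Omega$ and $p$.*

* *Static case: every $T_i$ is identically zero, and $y_i=0$ on $C_p$.*
* *Moving case: every $T_i$ is positive. On $C_p$ we have $p\cdot x_i=w_i$, and $\partial y_i/\partial q_i$ has range $H_p$.*

**Proof.** Fix a point of $\Phi_p$, and let $R_i$ be the range of $\partial y_i/\partial q_i$ there. Any first-order change in $q_i$ can be offset within $\Phi_p$ by a change in $q_j$ alone. Differentiating (3) gives $R_i\subseteq R_j$. So all these ranges equal a single subspace $R$.

A transfer of weight between $i$ and $j$ can also be offset by a change in one opinion. Hence $\partial y_i/\partial w_i-\partial y_j/\partial w_j\in R$, and the affine subspace
$$\Lambda=\partial y_i/\partial w_i+R_i$$
does not depend on $i$.

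On $\Phi_p$, then, $\Lambda$ is a function of $(w_1,q_1)$ alone, and also of $(w_2,q_2)$ alone. Since $N\ge3$, these are independent local coordinates. So $\Lambda$ is locally constant, and hence constant on $C_p$.

At a unanimous configuration, (R4) and (4) give $\Lambda=T_i(w_i)H_p$. Either all the $T_i$ vanish identically and $\Lambda=\{0\}$ on $C_p$, or none of them ever vanishes and $\Lambda=H_p$ on $C_p$. In both cases $\Lambda$ is a linear subspace containing every derivative of $y_i$ along $C_p$. As $y_i=0$ at unanimity, $y_i\in\Lambda$ throughout $C_p$.

It remains to settle the signs in the second case. At a unanimous configuration on two states, an increase in $\lambda_i$ is offset by a decrease in $\lambda_j$. By (3) and (4), $T_i(w_i)$ and $T_j(w_j)$ have the same sign. By continuity this sign is constant, and reflection reverses it. □

To find the utilities, we introduce a small disagreement inside one state. Start from any configuration on the states $1,2$, and choose an expert $j$. Split state $2$ into $2'$ and $2''$. Let $j$ divide its probability in the proportions $(1+\epsilon)/2$ and $(1-\epsilon)/2$, and let the others divide it equally. Keep $w$ fixed, and let $F$ determine the consensus. We call this the *splitting curve* of $j$.

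Exchanging $2'$ and $2''$ changes $\epsilon$ to $-\epsilon$. So at $\epsilon=0$, the derivative of $x(1)$ is zero, and those of $x(2')$ and $x(2'')$ are opposite.

**Lemma 6 (First-order condition)** *In the moving case, choose $\psi_i$ with $\psi_i'=1/T_i$. Then (2) holds for every expert in every configuration.*

**Proof.** Fix $i$ and put $\ell=\ln(q_i/p)$. On two states, let $(a,b)=(x_i(1),x_i(2))$ and $d=\ell(1)-\ell(2)$. We first show that $d$ is a function of $(a,b)$.

Fix $p$. By (5), the values of $d$ that occur with a given $w_i$ form an interval. By (5) and Lemma 5, $w_i=p(1)a+p(2)b$ and $\partial(a-b)/\partial d\ne0$. Hence $(w_i,d)\mapsto(a,b)$ is injective, with invertible derivative. Its image is open, and is connected because $\Phi_p$ is. On this image $d=h(a,b)$ for a $C^1$ function $h$.

Splitting one of the two states and conditioning away one of the parts changes the consensus odds by any desired factor. By Lemma 4 it leaves $a$, $b$, and $d$ unchanged. So $h$ and its domain do not depend on $p$. Relabeling gives $h(a,b)=-h(b,a)$, and (4) gives
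$$\partial_1h(b,b)=-\partial_2h(b,b)=1/T_i(b).$$
In any configuration on any $\Omega$, conditioning on a pair of states now shows that
$$\ell(\omega)-\ell(\omega')=h(x_i(\omega),x_i(\omega')).\tag{6}$$

Take a two-state configuration with $x_i=(a,b)$, and follow the splitting curve of some $j\ne i$. Let $\pm\beta$ be the derivatives of $x_i(2')$ and $x_i(2'')$ at zero. Put $E=\{2',2''\}$. By (R1) and $\varphi(\cdot\,;0)=0$, the consensus log odds between these two states have derivative $2\partial_j\varphi(w^E;0)\ne0$. Expert $i$'s odds between them stay fixed. So (6) gives $\beta\ne0$.

Equation (6) also gives
$$h(x_i(1),x_i(2'))+h(x_i(2'),x_i(2''))=h(x_i(1),x_i(2'')).$$
Differentiating at zero,
$$\beta\,\partial_2h(a,b)+2\beta/T_i(b)=-\beta\,\partial_2h(a,b).$$
Thus $\partial_2h(a,b)=-1/T_i(b)$, and by antisymmetry $\partial_1h(a,b)=1/T_i(a)$. The domain is connected and $h$ vanishes on the diagonal, so $h(a,b)=\psi_i(a)-\psi_i(b)$. With (6), this is (2). □

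### 4.2 Equilibrium Prices

So far the budget constraint is known only on $C_p$. We now show that these components cover all configurations.

**Proof of Theorem 3.** *The moving case.* Let $u_i'=e^{-\psi_i}$. For $x\in W^\Omega$ and $p\in\Delta$, define $G(x,p)=(w,q)$ by
$$w_i=p\cdot x_i,\qquad q_i\propto p\,e^{\psi_i(x_i)}.$$
By (2), $G(x,p)=(w,q)$ says exactly that $p$ is an equilibrium of the market $(w,q)$, with demands $x$.

For $c\in C_p$ with final weights $x(c)$, Lemmas 5 and 6 give $G(x(c),p)=c$. So $c\mapsto x(c)$ is a continuous injection from $C_p$ to $W^\Omega$. Both have dimension $(N-1)n$, so the image is open. It is also closed. Indeed, if $x(c_k)\to x$, then $c_k\to G(x,p)$, which lies in the closed set $C_p$ and has final weights $x$. Since $W^\Omega$ is connected, the image is all of it. Thus, for every $(x,p)$,
$$G(x,p)\text{ has consensus }p\text{ and final weights }x.\tag{7}$$

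By (7), $G:W^\Omega\times\Delta\to W\times\Delta^N$ is injective. Both sides have dimension $Nn-1$, so its image is open. By (7) and Lemma 6, the image consists of those $(w,q)$ whose consensus and final weights satisfy $p\cdot x_i=w_i$ for all $i$. This set is closed. Hence $G$ is onto.

Every market $(w,q)$ therefore has an equilibrium, and by (7) every equilibrium equals $F(w;q)$. The budget constraint in the conditioned configuration reads $w_i^E=p^E\cdot x_i|_E$. This proves (b).

*The static case.* By (5) and Lemma 5, final weights equal initial weights on two states. In an arbitrary configuration, conditioning on a pair $E=\{\omega,\omega'\}$ then gives $x(\omega)=w^E=x(\omega')$. So all the $x(\omega)$ equal one vector $v$. The consensus log odds between $\omega$ and $\omega'$ are $\varphi(v;\lambda^{\omega\omega'})$, where $\lambda^{\omega\omega'}$ lists the experts' log odds. Along the splitting curve of $j$,
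$$\varphi(v;\lambda^{12'})+\varphi(v;\lambda^{2'2''})=\varphi(v;\lambda^{12''}).$$
At $\epsilon=0$, the vector $v=x(1)$ equals $w$ and has derivative zero. Also $\lambda^{2'2''}=0$, and $\lambda^{12'}=\lambda^{12''}=\mu$, where $\mu\in\mathbb R^N$ can be arbitrary. Differentiating gives
$$-\partial_j\varphi(w;\mu)+2\partial_j\varphi(w;0)=\partial_j\varphi(w;\mu).$$
Hence $\varphi(w;\mu)=\sum_j\alpha_j(w)\mu_j$, where $\alpha_j(w)=\partial_j\varphi(w;0)>0$. Unanimity gives $\sum_j\alpha_j=1$.

On $C_p$ we have $v=w$. So $C_p$ lies in the set $L_p$ of all $(w,q)$ whose LogOP with exponents $\alpha(w)$ is $p$. Solving for $q_N$ shows that $L_p$ is homeomorphic to $W\times\Delta^{N-1}$, a connected manifold of dimension $(N-1)n$. The subset $C_p$ is closed, and is open by invariance of domain, so $C_p=L_p$. Every $(w,q)$ lies in some $L_p$. Thus $F$ is this LogOP, and final weights always equal initial weights. Lemma 4 then gives $w^E=w$. This proves (a).

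*The converse.* The LogOP commutes with conditioning, which settles (a). In (b), demand is $C^1$ in $(w_i,q_i,p)$ by (2) and the implicit function theorem. The vector $w^E$ is an average of the points $x(\omega)\in W$, so it lies in $W$. By (2), the restrictions $x_i|_E$ are the demands at $(w_i^E,q_i^E,p^E)$. They clear the market, so uniqueness gives (R1). Iterating conditional expectations gives (R2), and (R3) and (R4) follow from (2). □

## 5 Pools without Weights

We now give a characterization that uses no weights, assumes no differentiability, and allows markets with several equilibria. In exchange, the pool must be defined for groups of every size.

Let $I$ be any nonempty set of *types*. A type records whatever the pool may take into account about a person, other than his opinion. A *member* is a pair $(i,q)\in I\times\Delta$. A *profile* is a nonempty finite multiset of members on a common state space, and $A+B$ is the union of two profiles. A *pool* assigns to each profile $A$ a nonempty set $F(A)\subseteq\Delta$. It is a *market pool* if there are admissible utilities $u_i$, $i\in I$, such that $F(A)$ is always the set of equilibria when the members of $A$ trade from zero wealth.

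Consider the following axioms.

* **(A1) Compromise.** Every $p\in F(A)$ satisfies (1).
* **(A2) Invariance.** $p\in F(A)$ if and only if $Kp\in F(KA)$.
* **(A3) Consistency.** If $p\in F(B)$, then $p\in F(A)$ if and only if $p\in F(A+B)$.
* **(A4) Regularity.** For each list of $N\ge2$ types, the set of $(q_1,\dots,q_N,p)$ in which $p$ is a consensus is closed in $\Delta^{N+1}$. Forgetting $q_N$ is an injective open map from this set to $\Delta^N$.

Axiom (A3) says that a subgroup which would reach $p$ on its own has no effect on whether the whole group does. Axiom (A4) says that a member can offset small changes in a unique way. It holds for every single-valued continuous pool that is injective in each opinion, by invariance of domain.

The last axiom is a weak form of Bayes's rule. The usual reason why conditioning need not commute with pooling is that the evidence may favor some members over others. We require commutation only when symmetry removes that reason.

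Call $(i,q)$ *silent on $E$ at $p$* if there are permutations $\sigma_1,\dots,\sigma_k$ of the states, each preserving $E$ and $p$, such that
$$p\in F\big((i,\sigma_1q)+\dots+(i,\sigma_kq)\big).$$
The copies in this group differ only by relabelings within $E$ and within its complement, and those differences are enough to cancel their disagreement with $p$. Learning $E$ must treat all the copies alike. If they had weights with a fixed sum, none of the weights could change.

* **(A5) Conditioning on uncontested events.** If $p\in F(A)$ and every member of $A$ is silent on $E$ at $p$, then $p^E\in F(A^E)$. Here $A^E$ conditions each opinion and keeps each type.

**Theorem 7 (The market pools)** *A pool is a market pool if and only if it satisfies (A1)–(A5). Two families of admissible utilities $(u_i)$ and $(\tilde u_i)$ give the same pool if and only if there is a single $c>0$ such that each $\tilde u_i(c\,\cdot)$ is a positive affine transformation of $u_i$.*

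**Proof of necessity.** Proposition 2 gives nonemptiness and (A1). By (2), $y_i(Kq,Kp)=y_i(q,p)\circ\pi$, which gives (A2). Total bets add across groups, which gives (A3).

Continuity of bets gives the closedness in (A4). Given $p$ and the other opinions, the last member must hold the negative of the others' total bet. By Lemma 1, this is possible on an open set, and there it determines his opinion continuously. This proves (A4).

Finally, a silent member's bet satisfies $\sum_r\sigma_ry=0$, and hence $p^E\cdot y|_E=0$. By (2), $y|_E$ is his bet at $(q^E,p^E)$. The restricted bets still sum to zero, which gives (A5). □

### 5.1 Individual Demand

We now assume (A1)–(A4), and construct the bets from the pool. Until the last step of the proof, $p$ is uniform. Fix a reference type $o$.

**Lemma 8 (Consensus is market clearing)** *For each $\Omega$ there are continuous, injective, equivariant maps $y_i:\Delta\to H$ such that*
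$$p\in F(A)\iff\sum_{(i,q)\in A}y_i(q)=0.\tag{8}$$

**Proof.** The case $n=1$ is trivial, so let $n\ge2$.

*A group.* Let $\mathcal N$ consist of the empty multiset and the profiles with consensus $p$. By (A3), $\mathcal N$ is closed under addition, so $\mathcal N-\mathcal N$ is a subgroup of the free abelian group on the members. Let $\Gamma$ be the quotient. Write $[A]$ for the class of $A$, and $z_i(q)$ for the class of $(i,q)$.

We have $[A]=0$ exactly when $A+B\in\mathcal N$ for some $B\in\mathcal N$. By (A3), this means $A\in\mathcal N$. By (A1), $z_i(p)=0$.

Each $z_i$ is injective. Otherwise $(i,q)+B=(i,q')+C$ with $q\ne q'$ and $B,C\in\mathcal N$. Then $B=D+(i,q')$ and $C=D+(i,q)$ for some multiset $D$. This contradicts (A4), or (A1) if $D$ is empty.

*Its topology.* Put $z=z_o$. Let $A\in\mathcal N$ be a profile, and let $U$ be a neighborhood of $p$. Openness in (A4), applied at $A+(o,p)$, gives
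$$[A']\in-z(U)\quad\text{for all }A'\text{ near }A\text{ with the same types.}\tag{9}$$
Apply this to one and to two copies of $(o,p)$. For each $U$ we obtain a neighborhood $U'$ with $-z(U')\subseteq z(U)$ and $z(U')+z(U')\subseteq z(U)$. The sets $z(U)$ are therefore a neighborhood base at zero for a group topology on $\Gamma$. It is Hausdorff because $z$ is injective.

By (9), $z_i$ is continuous at $q$ whenever $(i,q)$ belongs to some profile in $\mathcal N$. By (9) again, $(o,q)$ belongs to such a profile for all $q$ near $p$. So $z$ maps a small compact ball around $p$ homeomorphically onto a neighborhood of zero.

A Hausdorff topological group that is locally homeomorphic to $\mathbb R^d$ is a Lie group of dimension $d$ [Montgomery and Zippin, 1955]; the abelian case is due to Pontryagin. The identity component $V$ of $\Gamma$ is thus open and closed, and is the product of a real vector space and a torus, of total dimension $n-1$.

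A nontrivial torus has nonzero elements of finite order arbitrarily near zero. We would then have $kz(q)=0$ for some $q\ne p$ and $k\geq1$, which contradicts unanimity. So $V$ is a vector space of dimension $n-1$.

*Its coordinates.* By (A2), permutations of $\Omega$ act on $\Gamma$ by continuous automorphisms, and hence linearly on $V$. Only zero is fixed by all of them. Indeed, a small multiple of a fixed vector has the form $z(q)$, and injectivity makes $q$ uniform.

For each $\omega$, obtain $q_\omega$ by moving $p$ the same small distance toward $e_\omega$. The linear map $\mathbb R^\Omega\to V$ with $e_\omega\mapsto z(q_\omega)$ is nonzero and equivariant. It sends $\mathbf 1$ to a fixed vector, that is, to zero. By (S1) and a count of dimensions, it restricts to an isomorphism $H\to V$. We identify these two spaces.

*All members have classes in $V$.* Let $Q=\{q:z_i(q)\in V\}$. Let $Q'$ be the set of $q$ for which the profile $\sum_\sigma(i,\sigma q)$, taken over all permutations, is in $\mathcal N$. Then $Q\subseteq Q'$, since for $q\in Q$ the class of this profile is a fixed vector of $V$.

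The set $Q'$ is closed by (A4), and $z_i$ is continuous at each of its points. As $V$ is open and closed, so is $Q$. Since $p\in Q$, we have $Q=\Delta$. Take $y_i=z_i$. □

We call the vectors $y_i(q)$ bets. By invariance of domain, each $y_i$ is a homeomorphism onto an open neighborhood of zero in $H$. We choose the maps for one state space of each size, and carry them to the others by relabeling.

**Lemma 9 (Comparison)** *Let $S\subseteq H$ be a subspace, and let $g_i:\Delta\to\mathbb R^m$ be continuous. Suppose that $\sum_{(i,q)\in A}g_i(q)=0$ whenever the bets of $A$ all lie in $S$ and sum to zero. Then there is a unique linear map $L$ on $S$ such that $g_i(q)=Ly_i(q)$ whenever $y_i(q)\in S$.*

**Proof.** Every $s\in S$ is a sum of bets in $S$, because $s/k$ is a bet of type $o$ for large $k$. Define $Ls$ to be the corresponding sum of the $g_i$. To see that two decompositions of $s$ give the same value, add one decomposition of $-s$ to each. The map $L$ is additive, and equals $g_o\circ y_o^{-1}$ near zero. It is therefore continuous, and so linear. □

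**Lemma 10 (A common currency)** *After multiplication by a nonzero scalar for each $n$, the bets have two further properties.*

*(a) Replicating $q$ replaces $y_i(q)$ by $y_i(q)\circ\pi$.*

*(b) The difference $y_i(q)(\omega)-y_i(q)(\omega')$ has the same sign as $q(\omega)-q(\omega')$.*

**Proof.** Let $K$ replicate $n\ge2$ states into $nm$ states. By equivariance, $y_i(Kq)=g_i(q)\circ\pi$ for an equivariant map $g_i$. By (A2), Lemma 9, and (S2), $g_i=c(n,nm)\,y_i$ for a scalar $c(n,nm)$. It is nonzero by injectivity. These scalars multiply under successive replications. Multiplying the bets on $n$ states by $c(n,2n)/c(2,2n)$ therefore makes them all equal to one. This proves (a).

By equivariance and injectivity, one of the differences in (b) vanishes exactly when the other does. So the first has constant sign on the convex set $\{q:q(\omega)>q(\omega')\}$.

Change the sign of all bets, if necessary, so that (b) holds for type $o$ on two states. If it failed there for type $i$, a small bet of $i$ could be cancelled by a bet of $o$ with both members favoring the same state. This would contradict (A1).

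For even $n$, the convex set above contains a replicated two-state opinion, so (b) follows from (a). For odd $n$, first split each state in two. □

### 5.2 Expected Utility and Equilibrium Prices

We now add (A5).

**Lemma 11 (Restriction)** *If $y_i(q)$ sums to zero over $E$, then $y_i(q^E)=y_i(q)|_E$.*

**Proof.** We may assume $2\le|E|<n$. Let $S=H(E)\oplus H(\Omega\setminus E)$. A member whose bet lies in $S$ is silent on $E$, since the images of that bet under all permutations preserving $E$ sum to zero. By (A5), Lemma 9 applies to $g_i(q)=y_i(q^E)$.

The resulting map $L$ is unaffected by permutations of $\Omega\setminus E$. Averaging over them shows that it vanishes on $H(\Omega\setminus E)$. It commutes with permutations of $E$, so (S2) gives $Ly=a\,y|_E$ for a scalar $a$.

By Lemma 10(a), the event $E\times\{1,2\}$ in $\Omega\times\{1,2\}$ has the same scalar. On that space, take the product of the uniform opinion on $\Omega$ with a nonuniform opinion $r$ on $\{1,2\}$. This product is a replication of $r$, so its bet sums to zero over $E\times\{1,2\}$. Its conditional is also a replication of $r$. Both bets consist of copies of $y_i(r)\ne0$, so $a=1$. □

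**Lemma 12 (Utility)** *For each type $i$ there is an admissible utility whose bet at uniform prices is $y_i(q)$, for all $\Omega$ and $q$.*

**Proof.** Drop the index $i$, and write $y(\ell)$ for the bet of the opinion proportional to $e^\ell$.

We first show that bets can be concatenated. Given $\ell$ and $\ell'$ on disjoint state spaces, consider $y(\ell+s,\ell')$ for real $s$. By Lemma 10(b), its sum over the first block is positive for large $s$, and negative for large $-s$. For some $s$ both blocks sum to zero, and Lemma 11 gives
$$y(\ell+s,\ell')=(y(\ell),y(\ell')).\tag{10}$$

Call $\ell$ *centered* if $y(\ell,0)=(y(\ell),0)$, where $0$ is one extra coordinate. By (10), every $\ell$ has a centered translate. Let $\ell$ and $\ell'$ be centered. Using (10) twice, we can write
$$(y(\ell),y(\ell'),0)=y(\mu,\mu',0)$$
for some $\mu$ and $\mu'$. Lemma 11 gives $y(\mu,0)=(y(\ell),0)=y(\ell,0)$, so $\mu=\ell$ by injectivity. Likewise $\mu'=\ell'$. By Lemma 10(b),
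$$y(\ell)(\omega)-y(\ell')(\omega')\quad\text{has the same sign as}\quad\ell(\omega)-\ell'(\omega').$$

Let $J$ be the set of all coordinates of all bets of this type. The last display shows that there is one strictly increasing function $\psi$ on $J$ with $\psi(y(\ell))=\ell$ for every centered $\ell$. The one-state case gives $\psi(0)=0$.

For each $n\ge2$, the bets form a connected open subset of $H$ containing zero. So $J$ is an open interval. To see that $\psi$ is continuous, let $t$ be the first coordinate of a bet $y$ on at least two states. For small $\epsilon$, the vector $(y+\epsilon e_1-\epsilon e_2,0)$ is a bet. The log odds of its opinion between the first and last states equal $\psi(t+\epsilon)$, and the opinion is continuous in the bet.

Define $u'=e^{-\psi}$. Every bet satisfies the budget constraint and (2) at uniform prices, so it is the optimal bet for $u$. By Lemma 1, $u$ is admissible. □

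**Proof of Theorem 7, concluded.** Let $M$ be the market pool of these utilities. By (8), a uniform $p$ lies in $F(A)$ exactly when it lies in $M(A)$. Both pools satisfy (A2), so the same holds for rational $p$.

Now let $p\in F(A)$ be arbitrary, and take rational $p_k\to p$. By (A3) and (A4), there are $q_k\to p$ with $p_k\in F(A+(o,q_k))$ for large $k$. Then $p_k\in M(A+(o,q_k))$. Closedness and (A3) for $M$ give $p\in M(A)$. The argument is symmetric in the two pools, so $F=M$.

Suppose two families of utilities give the same pool. By Lemma 9 and (S2), their bets at uniform prices on $n$ states satisfy $\tilde y_i=c_ny_i$. Replication makes $c_n$ a constant $c$, and (2) makes $c$ positive.

Every $t$ in the domain of a utility is a coordinate of one of its bets, namely $(t,-t/k,\dots,-t/k,0)$ for large $k$. So the domains differ by the factor $c$, and (2) gives
$$\tilde\psi_i(ct)-\tilde\psi_i(0)=\psi_i(t)-\psi_i(0).$$
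This is the stated relation between the utilities. Conversely, that relation multiplies all bets by $c$, and so preserves equilibria. □

## 6 Examples

Case (b) of Theorem 3 contains much more than the LinOP. Take $u_i'(x)=x^{-1/a_i}$ with any $a_i>0$, as in Storkey *et al.* [2012]. Demand is $-w_i$ times the gradient in $p$ of the Rényi divergence
$$D_{a_i}(q_i\|p)=\frac1{a_i-1}\ln\sum_\omega q_i(\omega)^{a_i}p(\omega)^{1-a_i},$$
read as the Kullback–Leibler divergence when $a_i=1$. Equilibria are thus the critical points on $\Delta$ of $\sum_iw_iD_{a_i}(q_i\|p)$.

The second derivative of $D_{a_i}$ in a nonzero direction $pv$ is $a_i\operatorname{Var}(v)+(\mathbb Ev)^2>0$. Here the moments are taken under the distribution proportional to $q_i^{a_i}p^{1-a_i}$. The equilibrium, which exists by Proposition 2, is therefore unique and smooth. Each $\partial F/\partial q_i$ is invertible because $\partial x_i/\partial q_i$ is injective.

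The bound $N\ge3$ is needed. With two experts, record the LinOP weights $t_i$ as $w_i=\rho(t_i)$, where $\rho$ is a nonlinear increasing diffeomorphism of $(0,1)$ with $\rho(1-t)=1-\rho(t)$. Raiffa's rule, written on this scale, satisfies (R1)–(R4). The weights move, but the budget constraint $p\cdot x_i=w_i$ would force $\rho$ to be affine.

Axiom (A5) is also needed. The normalized quadratic mean $p\propto(\sum_kq_k^2)^{1/2}$ satisfies (A1)–(A4). Its bets, in the sense of Lemmas 8 and 10, are $(q/p)^2$ minus its mean under $p$. At uniform prices, the opinion proportional to $(1,7,5)$ bets $\frac9{169}(-24,24,0)$. Its conditional on the first two states bets $\frac1{16}(-24,24)$. The conclusion of Lemma 11 fails, so this pool violates (A5) and is not a market pool.

## 7 Related Work

Markets were proposed as pooling devices by Eisenberg and Gale [1959]. The exponential and logarithmic cases of Pennock and Wellman [1998] have antecedents in Wilson [1968] and Rubinstein [1974]. Further pools have been derived from betting functions [Barbu and Lay, 2012], isoelastic utilities [Storkey *et al.*, 2012], risk measures [Hu and Storkey, 2014], and market scoring rules [Chakraborty and Das, 2015]. These papers start from traders and compute the pool. Theorems 3 and 7 start from the pool and construct the traders.

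The closest precedents for Theorem 3 concern its converse half. Raiffa [1968] and Genest and McConway [1990] discuss the revision of LinOP weights. Beygelzimer *et al.* [2012] identify that revision with the wealth dynamics of Kelly bettors, and Storkey *et al.* [2012] give a Bayesian reading of wealth updates for isoelastic agents. The new assertion is that, under our assumptions, there are no other nonconstant reweighting rules.

Pools that commute with updating at *fixed* weights are well understood [Genest, 1984, Genest *et al.*, 1986, Russell *et al.*, 2015, Dietrich, 2019]. Case (a) of Theorem 3 belongs to that line, and we claim no novelty for it alone. McConway [1981] characterizes the LinOP. Neyman and Roughgarden [2021] axiomatize the quasi-arithmetic pools, another family containing both classical pools. There each expert contributes a fixed transform of his opinion, whereas a trader's contribution also depends on the consensus.

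Axiom (A3) is a form of Young's [1975] consistency condition for voting rules. The idea of turning such a condition into additive scores comes from that literature; see Myerson [1995] and, for scores in abelian groups, Pivato [2013]. Invariance under refinement, and the passage from uniform to rational to arbitrary distributions, follow Čencov [1982].

Axiomatizations of competitive equilibrium, such as that of van den Nouweland *et al.* [1996], take goods and preferences as given. Revealed preference tests of expected utility [Kubler *et al.*, 2014, Echenique and Saito, 2015] take asset demands as observed. In Theorem 7 only opinions and their consensus are given.

## 8 Conclusion

We have characterized, in two settings, the opinion pools that complete markets of risk averse expected utility maximizers support. In both, the decisive property is a form of Bayes's rule that allows the evidence to bear on the standing of the experts. A group that accepts either set of axioms behaves as a market, whether or not any money changes hands.

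The results concern strictly positive, fixed beliefs, and pools defined on all finite state spaces at once. They do not cover incomplete markets, or agents who learn from prices. We also do not know whether continuity and injectivity can replace the differentiability assumptions of Theorem 3.

## References

[Barbu and Lay, 2012] A. Barbu and N. Lay. An introduction to artificial prediction markets for classification. *Journal of Machine Learning Research*, 13:2177–2204, 2012.

[Beygelzimer *et al.*, 2012] A. Beygelzimer, J. Langford, and D. M. Pennock. Learning performance of prediction markets with Kelly bettors. In *AAMAS*, 2012. arXiv:1201.6655.

[Čencov, 1982] N. N. Čencov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

[Chakraborty and Das, 2015] M. Chakraborty and S. Das. Market scoring rules act as opinion pools for risk-averse agents. In *NIPS*, 2015.

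[Dietrich, 2019] F. Dietrich. A theory of Bayesian groups. *Noûs*, 53(3):708–736, 2019.

[Echenique and Saito, 2015] F. Echenique and K. Saito. Savage in the market. *Econometrica*, 83(4):1467–1495, 2015.

[Eisenberg and Gale, 1959] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30:165–168, 1959.

[French, 1985] S. French. Group consensus probability distributions: A critical survey. *Bayesian Statistics*, 2:183–202, 1985.

[Genest, 1984] C. Genest. A characterization theorem for externally Bayesian groups. *Annals of Statistics*, 12(3):1100–1105, 1984.

[Genest and McConway, 1990] C. Genest and K. J. McConway. Allocating the weights in the linear opinion pool. *Journal of Forecasting*, 9(1):53–73, 1990.

[Genest *et al.*, 1986] C. Genest, K. J. McConway, and M. J. Schervish. Characterization of externally Bayesian pooling operators. *Annals of Statistics*, 14(2):487–501, 1986.

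[Hu and Storkey, 2014] J. Hu and A. Storkey. Multi-period trading prediction markets with connections to machine learning. In *ICML*, 2014. arXiv:1403.0648.

[Kubler *et al.*, 2014] F. Kubler, L. Selden, and X. Wei. Asset demand based tests of expected utility maximization. *American Economic Review*, 104(11):3459–3480, 2014.

[McConway, 1981] K. J. McConway. Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76:410–414, 1981.

[Montgomery and Zippin, 1955] D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.

[Myerson, 1995] R. B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare*, 12:59–74, 1995.

[Neyman and Roughgarden, 2021] E. Neyman and T. Roughgarden. From proper scoring rules to max-min optimal forecast aggregation. arXiv:2102.07081, 2021.

[Pennock and Wellman, 1998] D. M. Pennock and M. P. Wellman. A market framework for pooling opinions. Technical report, University of Michigan, 1998.

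[Pivato, 2013] M. Pivato. Variable-population voting rules. *Journal of Mathematical Economics*, 49(3):210–221, 2013.

[Raiffa, 1968] H. Raiffa. *Decision Analysis*. Addison-Wesley, 1968.

[Rubinstein, 1974] M. Rubinstein. An aggregation theorem for securities markets. *Journal of Financial Economics*, 1(3):225–244, 1974.

[Russell *et al.*, 2015] J. S. Russell, J. Hawthorne, and L. Buchak. Groupthink. *Philosophical Studies*, 172:1287–1309, 2015.

[Storkey *et al.*, 2012] A. J. Storkey, J. J. Millin, and K. J. Geras. Isoelastic agents and wealth updates in machine learning markets. In *ICML*, 2012. arXiv:1206.6443.

[van den Nouweland *et al.*, 1996] A. van den Nouweland, B. Peleg, and S. Tijs. Axiomatic characterizations of the Walras correspondence for generalized economies. *Journal of Mathematical Economics*, 25(3):355–372, 1996.

[Wilson, 1968] R. Wilson. The theory of syndicates. *Econometrica*, 36(1):119–132, 1968.

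[Young, 1975] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28(4):824–838, 1975.
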